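\documentclass[draftclsnofoot,onecolumn]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{cite}
\usepackage{bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\eqtri}{\triangleq}
\renewcommand{\IEEEQED}{\IEEEQEDopen}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bs}{\bm{s}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\hcX}{\hat{\mathcal{X}}}
\newcommand{\hcY}{\hat{\mathcal{Y}}}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\funcabs}[1]{\lVert#1\rVert}
\newcommand{\dmax}{d_{\max}}

\title{A Short Proof of the Universal Coding Theorem for the Lossy Complementary Delivery Problem}
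\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In complementary delivery, an encoder observes two correlated sources
and broadcasts one message to two decoders, each of which knows one
source and estimates the other. For finite-alphabet memoryless sources
and bounded distortion measures, Kuzuoka, Kimura and Uyematsu proved that
the larger of the two Wyner-Ziv rates can be attained without knowledge
of the source distribution, up to an arbitrarily small fixed slack in rate and
distortion. We give a short direct proof of their theorem. The message
names a joint type and an ordering of auxiliary sequences, and each
decoder takes the first sequence that fits its side information. The
analysis needs only the standard counting estimates for types, one union
bound, and the law of large numbers. No coding theorem is invoked. Under
the same assumptions and with the same slack, the code also attains the
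optimal rate, which is known to be universally attainable. Its
excess-distortion probability is exponentially small, uniformly over the
sources whose optimal rate is at most the design rate.
\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{S}{ide} information at a decoder can reduce the rate needed
to describe a source. Slepian and Wolf \cite{SW73} determined this
reduction for lossless coding, and Wyner and Ziv \cite{WZ76} did so for
lossy coding. When one message must serve several decoders, it has to
exploit different side information at each of them.

\emph{Complementary delivery} is a basic problem of this kind. The
encoder observes both $X^n$ and $Y^n$. Decoder 1 knows $Y^n$ and wants
$X^n$, while decoder 2 knows $X^n$ and wants $Y^n$. The optimal lossless
rate follows from \cite{CK80,WWW02}, and a universal lossless code that
works type by type was given in \cite{KUK07}. Kimura and Uyematsu
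\cite{KU08} found the optimal lossy rate for a known source, by covering
and binning.

Kuzuoka, Kimura and Uyematsu \cite[Theorem 7]{KKU08} proved that, for
finite-alphabet memoryless sources and bounded distortion measures, the
larger of the two Wyner-Ziv rates is attainable universally, up to any
fixed slack. Their proof starts from the Wyner-Ziv coding theorem, with a
block length that is uniform in the source distribution. It assigns two
such codes to each type, applies them to short blocks, and adds their
codewords. Two continuity lemmas then transfer the guarantees from a
type to the true source. The same authors later showed that every
achievable rate is achievable universally, in a more general network,
for memoryless \cite{KKU10a} and for stationary ergodic \cite{KKU10b}
sources. The encoder of \cite{KKU10b} searches through all short block
codes and transmits a description of a suitable one. To obtain a
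single-letter rate from this result, one must still supply a coding theorem
for a known source. Thus both \cite{KKU08} and \cite{KKU10b} reach the
theorem in two stages: first a code for a known source, and then a device
that makes it universal.

In this paper, we prove the theorem of \cite{KKU08} in a single stage.
The idea is as follows. Given a joint type, let $A$ be the set of
auxiliary sequences that fit $\y$, let $B$ be the set of those that fit
$\x$, and let $C\subseteq A\cap B$ be the set of those that fit the pair
$(\x,\y)$. Put all auxiliary sequences in a random order, and let the two
decoders take the first elements of $A$ and of $B$. With probability
$\abs{C}/\abs{A\cup B}$, they take the same element of $C$. The encoder
knows all three sets, so it can try many orderings and name one that
works. Since $\abs{A\cup B}\leq2\max\{\abs{A},\abs{B}\}$, the rate
needed is the maximum of two conditional mutual informations. A union bound
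gives one list of orderings for all sequences at once, and the code is
therefore universal from the start.

The ingredients of this argument have known origins. Selecting the first
element of a set in a shared random order is Broder's MinHash
\cite{Broder97}; see also \cite{BGHKRS16}. The closest coding technique
is the Poisson matching lemma of Li and Anantharam \cite{LA18}. Our
decoding rule is a version, with uniform weights on a finite set, of the
decoder in their Wyner-Ziv code for a known source (see
\cite[Appendix G]{Zhou26} for a finite-alphabet form). The union bound
over all sequences follows the proof of the type covering lemma
\cite{Berger,CKbook}. Our contribution is to combine these ideas for an
encoder that can check both decoders. This removes the need for inner block codes,
binning, the Markov lemma, and continuity of rate-distortion functions.

Section \ref{sec:preliminary} fixes notation and recalls two counting
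estimates. Section \ref{sec:lossy} formulates the problem, describes the
code, and states its performance. Section \ref{sec:conclusion} concludes,
and the Appendix contains the proofs.

\section{Preliminary}\label{sec:preliminary}
Logarithms have base 2, except that $\ln$ is the natural logarithm. The
source alphabets $\cX$ and $\cY$ are finite. A source $(X,Y)$ emits
independent pairs $(X_t,Y_t)$, $t=1,2,\dots$, each with distribution
$P_{XY}$. Boldface letters such as $\x=(x_1,\dots,x_n)$ stand for
sequences of length $n$. For a distribution $V$, the symbols $H_V$, $I_V$
and $E_V$ denote entropy, mutual information and expectation under $V$.
Marginals of $V$ are written as $V_{XU}$, $V_{YU}$, and so on.

The \emph{joint type} of a tuple of sequences is its empirical
distribution, written as $Q_{\x\y}$, $Q_{\x\y\bu}$, and so on. Let
$\cP_n(\cS)$ be the set of types of length-$n$ sequences over a finite
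set $\cS$. We use two elementary estimates
\cite[Lemmas 1.2.2 and 1.2.5]{CKbook}. The first is
\begin{equation}
 \abs{\cP_n(\cS)}\leq(n+1)^{\abs{\cS}}.
 \label{eq:types}
\end{equation}
The second is the usual estimate of a product of multinomial
coefficients. Let $\cU$ be finite, $\bs\in\cS^n$, and
$V\in\cP_n(\cS\times\cU)$. If the set
$T=\{\bu\in\cU^n:Q_{\bs\bu}=V\}$ is nonempty, then
\begin{equation}
 (n+1)^{-\abs{\cS}\abs{\cU}}\,2^{nH_V(U|S)}
 \leq\abs{T}\leq 2^{nH_V(U|S)}.
 \label{eq:shell}
\end{equation}

\section{Lossy complementary delivery}\label{sec:lossy}
\subsection{Previous results}\label{subsec:previous}
Fix reconstruction alphabets $\hcX$ and $\hcY$, distortion measures
$d^{(1)}\colon\cX\times\hcX\to[0,\dmax]$ and
$d^{(2)}\colon\cY\times\hcY\to[0,\dmax]$ with $\dmax<\infty$, and
distortion levels $\Delta^{(1)}$ and $\Delta^{(2)}$. On sequences,
$d_n^{(i)}$ is the average of $d^{(i)}$ over the $n$ positions.

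\begin{definition}
A \emph{code} of length $n$ consists of an encoder and two decoders,
\begin{align*}
 f_n&\colon\cX^n\times\cY^n\to\cM_n,\\
 \phi_n^{(1)}&\colon\cM_n\times\cY^n\to\hcX^n,\\
 \phi_n^{(2)}&\colon\cM_n\times\cX^n\to\hcY^n,
\end{align*}
where $\cM_n$ is a finite set, whose size is denoted by $\funcabs{f_n}$.
For a source $(X,Y)$, the \emph{reproductions} are
\begin{equation*}
 \hat X^n\eqtri\phi_n^{(1)}(f_n(X^n,Y^n),Y^n),\qquad
 \hat Y^n\eqtri\phi_n^{(2)}(f_n(X^n,Y^n),X^n).
\end{equation*}
\end{definition}
\smallskip

\begin{definition}\label{def:WZ}
The \emph{Wyner-Ziv rate} for decoder 1 is
\begin{equation*}
 R_{WZ}^{(1)}(\Delta^{(1)},P_{XY})\eqtri
 \inf\left\{I(X;U_1)-I(Y;U_1)\right\}.
\end{equation*}
Here $U_1$ takes values in a set $\cU_1$ of size $\abs{\cX}+1$, the joint
distribution is $P_{XY}P_{U_1|X}$, and some function $\psi^{(1)}\colon\cU_1\times\cY\to\hcX$ must
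satisfy $E[d^{(1)}(X,\psi^{(1)}(U_1,Y))]\leq\Delta^{(1)}$. Exchanging the
roles of the two sources defines $R_{WZ}^{(2)}(\Delta^{(2)},P_{XY})$, in
terms of a variable $U_2$, a set $\cU_2$ of size $\abs{\cY}+1$, and a
function $\psi^{(2)}\colon\cU_2\times\cX\to\hcY$.
\end{definition}
\smallskip

\begin{definition}\label{def:Rstar}
Let
\begin{equation*}
 R^*(X,Y|\Delta^{(1)},\Delta^{(2)})\eqtri
 \inf\max\{I(X;U|Y),I(Y;U|X)\}.
\end{equation*}
The infimum is over all $P_{U|XY}$ such that $U$ takes at most
$\abs{\cX}\abs{\cY}+2$ values and some functions $\varphi^{(1)}$,
$\varphi^{(2)}$ satisfy
\begin{equation*}
 E[d^{(1)}(X,\varphi^{(1)}(U,Y))]\leq\Delta^{(1)},\qquad
 E[d^{(2)}(Y,\varphi^{(2)}(U,X))]\leq\Delta^{(2)}.
\end{equation*}
\end{definition}
\smallskip

An infimum over the empty set is $+\infty$. Our proofs require neither
that the infima be attained nor that $\hcX$ and $\hcY$ be finite.

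Kimura and Uyematsu \cite[Theorem 1]{KU08} showed that $R^*$ is the
optimal rate for a known source, under the constraints that the expected
distortions be asymptotically at most $\Delta^{(1)}$ and $\Delta^{(2)}$.
It is also known that $R^*\leq\max_iR_{WZ}^{(i)}$
\cite[Lemma 3]{KU08}, and that this inequality can be strict
\cite[Theorem 8]{KKU08}; see \cite{TGK10} for related bounds. These facts
put our statements in context, but none of them is used in the proofs.

\subsection{Universal coding based on random orderings}\label{subsec:scheme}
Fix $\gamma>0$ and $R>0$. Let $\cU\eqtri\cU_1\times\cU_2$ and
$K\eqtri\abs{\cX}\abs{\cY}\abs{\cU}$. Call a distribution $V$ on
$\cX\times\cY\times\cU$ \emph{good} if
\begin{equation}
 \max\{I_V(X;U|Y),I_V(Y;U|X)\}<R+\gamma/2
 \label{eq:good-rate}
\end{equation}
and there are functions $\varphi^{(1)}\colon\cU\times\cY\to\hcX$ and
$\varphi^{(2)}\colon\cU\times\cX\to\hcY$ with
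\begin{equation}
 E_V[d^{(1)}(X,\varphi^{(1)}(U,Y))]<\Delta^{(1)}+\gamma,\qquad
 E_V[d^{(2)}(Y,\varphi^{(2)}(U,X))]<\Delta^{(2)}+\gamma.
 \label{eq:good-dist}
\end{equation}
Let $\cG$ be the set of good distributions. For each good type $V$, fix
one pair $(\varphi_V^{(1)},\varphi_V^{(2)})$ satisfying
\eqref{eq:good-dist}. For $V\in\cP_n(\cX\times\cY\times\cU)$, define
\begin{align*}
 A_V(\y)&\eqtri\{\bu\in\cU^n:Q_{\y\bu}=V_{YU}\},\\
 B_V(\x)&\eqtri\{\bu\in\cU^n:Q_{\x\bu}=V_{XU}\},\\
 C_V(\x,\y)&\eqtri\{\bu\in\cU^n:Q_{\x\y\bu}=V\}
 \subseteq A_V(\y)\cap B_V(\x).
\end{align*}
The codebook is a list of linear orderings $\pi_1,\dots,\pi_{M_n}$ of the
set $\cU^n$, where $M_n\eqtri\lceil2^{n(R+3\gamma/4)}\rceil$. The list
will be chosen in Lemma \ref{lemma:orderings}, without reference to the
source. A message is a pair
$(V,m)\in\cP_n(\cX\times\cY\times\cU)\times\{1,\dots,M_n\}$.

We begin with the encoder. Given $(\x,\y)$, it looks for a good type $V$
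and an index $m$ such that
\begin{equation}
 \text{the first element of $A_V(\y)\cup B_V(\x)$ in $\pi_m$ exists and
 lies in $C_V(\x,\y)$.}
 \label{eq:success}
\end{equation}
If there is such a pair $(V,m)$, the encoder \emph{succeeds} and sends
one. Otherwise it sends a fixed message.

We turn to the decoders. On receiving $(V,m)$, decoder 1 takes the first
element $\bu$ of $A_V(\y)$ in $\pi_m$ and outputs
$\hat x_t=\varphi_V^{(1)}(u_t,y_t)$, $t=1,\dots,n$. Decoder 2 takes the
first element $\bu'$ of $B_V(\x)$ in $\pi_m$ and outputs
$\hat y_t=\varphi_V^{(2)}(u'_t,x_t)$. If $V$ is not good, or if a
decoder's set is empty, that decoder outputs a fixed sequence.

Suppose that the encoder succeeds. The element in \eqref{eq:success}
belongs to both $A_V(\y)$ and $B_V(\x)$, so it is the first element of
each. Hence $\bu=\bu'$ and $Q_{\x\y\bu}=V$. The two distortions are then
exactly the expectations in \eqref{eq:good-dist}, which gives
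\begin{equation}
 d_n^{(1)}(\x,\hat{\x})<\Delta^{(1)}+\gamma,\qquad
 d_n^{(2)}(\y,\hat{\y})<\Delta^{(2)}+\gamma.
 \label{eq:distortion}
\end{equation}

Choose $n_0=n_0(\gamma,\abs{\cX},\abs{\cY})$ so that
\begin{equation}
 2^{n\gamma/4}>2(n+1)^K\,n\ln K\qquad\text{for all }n\geq n_0.
 \label{eq:large-n}
\end{equation}
Since $K\geq4$, we have $n\ln K>1$. So \eqref{eq:types} and
\eqref{eq:large-n} give, for $n\geq n_0$,
\begin{equation}
 \funcabs{f_n}\leq2(n+1)^K\,2^{n(R+3\gamma/4)}\leq2^{n(R+\gamma)}.
 \label{eq:rate}
\end{equation}

With this code we obtain the theorem of \cite{KKU08} in full.

\begin{theorem}[{\cite[Theorem 7]{KKU08}}]\label{the:main}
For every $\gamma>0$ and $R>0$, there is a sequence of codes
$\{(f_n,\phi_n^{(1)},\phi_n^{(2)})\}_{n=1}^\infty$, not depending on the
source, for which the following holds. For every source $(X,Y)$ with
\begin{equation*}
 \max_{i=1,2}R_{WZ}^{(i)}(\Delta^{(i)},P_{XY})\leq R
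\end{equation*}
and all sufficiently large $n$, we have
$\frac1n\log\funcabs{f_n}\leq R+\gamma$ and
\begin{align*}
 \Pr\{d_n^{(1)}(X^n,\hat X^n)>\Delta^{(1)}+\gamma\}&\leq\gamma,\\
 \Pr\{d_n^{(2)}(Y^n,\hat Y^n)>\Delta^{(2)}+\gamma\}&\leq\gamma.
\end{align*}
\end{theorem}
\medskip

The proof is completed in Appendix \ref{subsec:proof1}.

\begin{remark}
The scheme of \cite{KKU08} can be built from existing Wyner-Ziv codes,
including practical ones. That feature is not part of the statement of
the theorem, and our code does not share it. Our argument is an
existence proof, and we make no claim of computational efficiency.
\end{remark}
\medskip

The same codes have no rate loss beyond the slack $\gamma$.

\begin{theorem}\label{the:optimal}
For the codes above, there is $\eta>0$, depending only on $\gamma$,
$\dmax$, $\abs{\cX}$ and $\abs{\cY}$, such that the following holds. For
every $n\geq n_0$ and every source with
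$R^*(X,Y|\Delta^{(1)},\Delta^{(2)})\leq R$, we have
$\frac1n\log\funcabs{f_n}\leq R+\gamma$ and
\begin{equation*}
 \Pr\left\{d_n^{(1)}(X^n,\hat X^n)>\Delta^{(1)}+\gamma\ \text{ or }\
 d_n^{(2)}(Y^n,\hat Y^n)>\Delta^{(2)}+\gamma\right\}
 \leq2Ke^{-2n\eta^2}.
\end{equation*}
\end{theorem}
\smallskip

\begin{remark}
Universal attainability of $R^*$ was posed as a problem in \cite{KKU08}
and was established, for expected distortion, in \cite{KKU10a,KKU10b}.
Theorem \ref{the:optimal} shows that for memoryless sources it follows
from the present argument, together with a bound that is uniform in the
source. The proof is in Appendix \ref{subsec:proof2}.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
For finite-alphabet memoryless sources and bounded distortion measures,
we derived the universal coding theorem for lossy complementary delivery
from a single random choice of orderings. The same code attains the
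optimal rate, up to the prescribed slack. A natural question is whether
the orderings can be replaced by a structured family that permits
efficient encoding and decoding.

\appendix[Proofs of Theorems]

\subsection{Proof of Theorem \ref{the:main}}\label{subsec:proof1}
One lemma is needed. It concerns individual sequences and involves no
source distribution.

\begin{lemma}\label{lemma:orderings}
For $n\geq n_0$, the orderings $\pi_1,\dots,\pi_{M_n}$ can be chosen so
that the encoder succeeds on every pair $(\x,\y)$ for which some
$\bu\in\cU^n$ satisfies $Q_{\x\y\bu}\in\cG$.
\end{lemma}

\begin{IEEEproof}
Draw the orderings independently and uniformly at random. Fix a triple
$(\x,\y,\bu)$ whose type $V$ is good, and write $A$, $B$, $C$ for
$A_V(\y)$, $B_V(\x)$, $C_V(\x,\y)$. All three sets contain $\bu$, so
\eqref{eq:shell} gives
\begin{equation*}
 \abs{A}\leq2^{nH_V(U|Y)},\qquad
 \abs{B}\leq2^{nH_V(U|X)},\qquad
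 \abs{C}\geq(n+1)^{-K}2^{nH_V(U|X,Y)}.
\end{equation*}
The first element of $A\cup B$ in $\pi_m$ is uniformly distributed on
$A\cup B$. Hence, for each $m$, \eqref{eq:success} holds with probability
\begin{equation*}
 p\eqtri\frac{\abs{C}}{\abs{A\cup B}}
 \geq\frac{(n+1)^{-K}}{2^{nI_V(X;U|Y)}+2^{nI_V(Y;U|X)}}
 \geq\frac{2^{-n(R+\gamma/2)}}{2(n+1)^K},
\end{equation*}
where the last step uses \eqref{eq:good-rate}. By \eqref{eq:large-n}, we
have $pM_n>n\ln K$. So the probability that \eqref{eq:success} fails for
every $m$ is
\begin{equation*}
 (1-p)^{M_n}\leq e^{-pM_n}<K^{-n}.
\end{equation*}
There are at most $K^n$ triples. By the union bound, some list of
orderings works for all of them.
\end{IEEEproof}
\medskip

\begin{IEEEproof}[Proof of Theorem \ref{the:main}]
Use the orderings of Lemma \ref{lemma:orderings} for $n\geq n_0$, and
arbitrary orderings for smaller $n$. The rate bound is \eqref{eq:rate}.
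By \eqref{eq:distortion}, it remains to show that the encoder succeeds
with probability tending to one.

Take $P_{U_1|X}$ and $P_{U_2|Y}$ that are admissible in Definition
\ref{def:WZ} and give values below $R+\gamma/2$. Let $U=(U_1,U_2)$, with
$P_{XYU}=P_{XY}P_{U_1|X}P_{U_2|Y}$. Given $Y$, the variable $U_2$ is
independent of $(X,U_1)$. Given $X$, the variable $U_1$ is independent of
$Y$. Therefore
\begin{equation*}
 I(X;U|Y)=I(X;U_1|Y)=I(X;U_1)-I(Y;U_1)<R+\gamma/2,
\end{equation*}
and by symmetry $I(Y;U|X)<R+\gamma/2$. The functions $\psi^{(1)}(u_1,y)$
and $\psi^{(2)}(u_2,x)$ satisfy \eqref{eq:good-dist}. Thus
$P_{XYU}\in\cG$.

The set $\cG$ is open in the probability simplex: for each fixed pair
of functions, \eqref{eq:good-rate} and \eqref{eq:good-dist} are strict
inequalities for continuous functions of $V$. For the analysis only,
extend the source to independent triples $(X_t,Y_t,U_t)$ with
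distribution $P_{XYU}$. By the law of large numbers, $Q_{X^nY^nU^n}$
converges to $P_{XYU}$ in probability. Lemma \ref{lemma:orderings} now
gives, for $n\geq n_0$,
\begin{equation}
 \Pr\{\text{the encoder does not succeed on }(X^n,Y^n)\}
 \leq\Pr\{Q_{X^nY^nU^n}\notin\cG\},
 \label{eq:failure}
\end{equation}
and the right side tends to zero as $n\to\infty$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{the:optimal}}\label{subsec:proof2}

\begin{IEEEproof}
Say that two distributions on $\cX\times\cY\times\cU$ are
\emph{$\eta$-close} if each of their $K$ entries differs by at most
$\eta$. The functions $I_V(X;U|Y)$ and $I_V(Y;U|X)$ are uniformly
continuous on the simplex. So we can choose $\eta>0$ such that each of
them differs by less than $\gamma/4$ between $\eta$-close distributions,
and such that $K\eta\dmax<\gamma$.

Take $U$, $\varphi^{(1)}$ and $\varphi^{(2)}$ as in Definition
\ref{def:Rstar}, with $\max\{I(X;U|Y),I(Y;U|X)\}\leq R+\gamma/4$. Since
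\begin{equation*}
 \abs{\cU}=(\abs{\cX}+1)(\abs{\cY}+1)\geq\abs{\cX}\abs{\cY}+2,
\end{equation*}
we may regard $U$ as taking values in $\cU$, extending the two functions
arbitrarily. Every $V$ that is $\eta$-close to $P_{XYU}$ is good. Indeed,
\eqref{eq:good-rate} holds by the choice of $\eta$, and each expected
distortion changes by at most $K\eta\dmax<\gamma$.

Extend the source to independent triples with this distribution
$P_{XYU}$, so that \eqref{eq:failure} holds by Lemma
\ref{lemma:orderings}. Hoeffding's inequality \cite{Hoeffding63} states
that the average of $n$ independent $[0,1]$-valued variables differs from
its mean by more than $\eta$ with probability at most $2e^{-2n\eta^2}$.
Applying it to each of the $K$ entries of $Q_{X^nY^nU^n}$ bounds the
right side of \eqref{eq:failure} by $2Ke^{-2n\eta^2}$. The theorem
follows from \eqref{eq:distortion} and \eqref{eq:rate}.
\end{IEEEproof}

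\begin{thebibliography}{99}

\bibitem{SW73}
D.~Slepian and J.~K. Wolf, ``Noiseless coding of correlated information
sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~19, no.~4,
pp.~471--480, 1973.

\bibitem{WZ76}
A.~D. Wyner and J.~Ziv, ``The rate-distortion function for source coding
with side information at the decoder,'' \emph{IEEE Trans. Inf. Theory},
vol.~22, no.~1, pp.~1--10, 1976.

\bibitem{CK80}
I.~Csisz\'ar and J.~K\"orner, ``Towards a general theory of source
networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~26, no.~2,
pp.~155--165, 1980.

\bibitem{WWW02}
A.~D. Wyner, J.~K. Wolf, and F.~M.~J. Willems, ``Communicating via a
processing broadcast satellite,'' \emph{IEEE Trans. Inf. Theory},
vol.~48, no.~6, pp.~1243--1249, 2002.

\bibitem{KUK07}
A.~Kimura, T.~Uyematsu, and S.~Kuzuoka, ``Universal coding for correlated
sources with complementary delivery,'' arXiv:0710.4187, 2007.

\bibitem{KU08}
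A.~Kimura and T.~Uyematsu, ``Multiterminal source coding with
complementary delivery,'' arXiv:0804.1602, 2008.

\bibitem{KKU08}
S.~Kuzuoka, A.~Kimura, and T.~Uyematsu, ``Universal coding for lossless
and lossy complementary delivery problems,'' arXiv:0802.1567, 2008.

\bibitem{KKU10a}
S.~Kuzuoka, A.~Kimura, and T.~Uyematsu, ``Universal source coding for
multiple decoders with side information,'' in \emph{Proc. IEEE Int. Symp.
Inf. Theory}, 2010.

\bibitem{KKU10b}
S.~Kuzuoka, A.~Kimura, and T.~Uyematsu, ``Universal coding of ergodic
sources for multiple decoders with side information,'' arXiv:1004.3085,
2010.

\bibitem{Broder97}
A.~Z. Broder, ``On the resemblance and containment of documents,'' in
\emph{Proc. Compression and Complexity of Sequences}, 1997, pp.~21--29.

\bibitem{BGHKRS16}
M.~Bavarian, B.~Ghazi, E.~Haramaty, P.~Kamath, R.~L. Rivest, and
M.~Sudan, ``Optimality of correlated sampling strategies,''
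arXiv:1612.01041, 2016.

\bibitem{LA18}
C.~T. Li and V.~Anantharam, ``A unified framework for one-shot
achievability via the Poisson matching lemma,'' arXiv:1812.03616, 2018.

\bibitem{Zhou26}
L.~Zhou, ``Exact second-order asymptotics for the discrete Wyner--Ziv
problem,'' arXiv:2610.11998, 2026.

\bibitem{Berger}
T.~Berger, \emph{Rate Distortion Theory: A Mathematical Basis for Data
Compression}. Englewood Cliffs, NJ: Prentice-Hall, 1971.

\bibitem{CKbook}
I.~Csisz\'ar and J.~K\"orner, \emph{Information Theory: Coding Theorems
for Discrete Memoryless Systems}. New York: Academic Press, 1981.

\bibitem{TGK10}
R.~Timo, A.~Grant, and G.~Kramer, ``Lossy broadcasting in two-way relay
networks with common reconstructions,'' arXiv:1011.4725, 2010.

\bibitem{Hoeffding63}
W.~Hoeffding, ``Probability inequalities for sums of bounded random
variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, no.~301,
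pp.~13--30, 1963.

\end{thebibliography}

\end{document}
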